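# Learned Step-Sizes for Optimal Game Dynamics in the Max and Spectral Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient dynamics in smooth games are well understood in the Euclidean norm. Many games are better described by the max norm, or by the spectral norm of their weight matrices. In these norms every strongly convex regularizer costs a factor of the dimension, and the standard guarantees become vacuous.

In this paper, we remove this factor. Take a monotone game whose Jacobian is bounded by $L$ and is $\nu$-Hölder with constant $H$ in either norm. An extragradient method with long-memory negative momentum and learned step-sizes reaches a last-iterate gap of $\tilde O(L/T+H/T^{\nu})$. We prove that both terms are optimal for deterministic methods, up to logarithms.

The same step-size rule gives the accelerated rate $\tilde O(1/T^2)$ for convex minimization with a Lipschitz Hessian. It also gives the optimal rate $\tilde O(1/T)$ for box–simplex games and their matrix analogues, from matrix–vector products alone.

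## 1 INTRODUCTION

Adversarial formulations in machine learning are trained by letting several players follow the gradients of their own losses. Gidel et al. (2019) studied how the step-size and the momentum should be chosen in such games. From the Jacobian at an equilibrium, they found that adversarial interactions call for negative momentum and cooperative ones for positive momentum. They also asked which quantity measures the conditioning of a game. In the Euclidean norm there are now global answers with optimal rates (Azizian et al., 2020; Yoon and Ryu, 2021; Shugart et al., 2026).

The Euclidean norm is often the wrong one. Discriminators are constrained coordinatewise (Arjovsky et al., 2017) or in spectral norm (Miyato et al., 2018). A game between many players, each choosing a number in an interval, is played on a cube. Maximum flow and $\ell_\infty$ regression are games between a cube and a simplex.

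These geometries share an obstacle. Mirror-Prox (Nemirovski, 2004) converges at the rate $L\Theta/T$, where $\Theta$ is the range of a strongly convex regularizer. On $[-1,1]^d$ with the max norm, every such regularizer has $\Theta\ge d/2$ (see Sidford and Tian, 2018). Sherman (2017) circumvented this for bilinear box–simplex games, with a regularizer built from the entries of the matrix. That construction is unavailable when the game is nonlinear or is known only through its gradients.

Our approach rests on three observations. By Grothendieck's inequality, each single Jacobian is dominated by a Euclidean metric that costs no dimension factor. Momentum can slow the trajectory so much that one such metric serves all the Jacobians met along it. This unknown metric can then be learned from gradients at a logarithmic cost. Our contributions are as follows (see Table 1).

- We prove in §4.1 a last-iterate rate for smooth monotone games, with any number of players, in the max and spectral norms. The dimension enters through one logarithm.
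- We show in §4.2 that purely cooperative games with a Lipschitz Jacobian admit the rate $\tilde O(1/T^2)$ in these norms. With only a bounded Jacobian, $\tilde\Omega(1/T)$ is unavoidable (Guzmán and Nemirovski, 2015).
- We obtain in §5 Sherman's rate without access to the entries of the matrix, and extend it to a spectral ball playing against density matrices.
- We prove lower bounds in §6. They determine the deterministic complexity of monotone games on the cube in all of $L$, $H$, $\nu$ and $T$, up to logarithms.

| Game on the cube | Earlier bound from gradients | This paper | Lower bound (Thm. 5) |
|---|---|---|---|
| Monotone (Thm. 2) | $Ld/T$ | $L/T+H/T^{\nu}$ | $L/T+\min\{L,H/T^{\nu}\}$ |
| Cooperative (Thm. 3) | $\min\{L/T,\ Ld/T^2\}$ | $L/T^2+H/T^{1+\nu}$ | $L/T^2$ |
| Bilinear, against a simplex (Thm. 4) | $L\min\{1/\sqrt T,\ \sqrt d/T\}$ | $L/T$ | $L/T$ |

*Table 1: Error after $T$ gradient queries, up to logarithmic factors. Our upper bounds also hold in the spectral norm.*

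**Outline.** §2 sets up the problem. §3 introduces the step-size rule. §4 combines it with momentum, and §5 applies it to bilinear games. §6 contains the lower bounds, and §7 reviews related work. The proofs are in §A and §B.

## 2 BACKGROUND

**Notation.** The parameter space is a product of matrix spaces, $E=\prod_i\mathbb R^{m_i\times n_i}$, with the usual inner product and the norm
$$\|\omega\|:=\max_i\|\omega_i\|_{\rm op}.$$
When all blocks are $1\times1$, this is $\mathbb R^d$ with the max norm. We call this the *scalar case*. For a linear map $M:E\to E$ we set
$$\|M\|:=\max\{\langle Mh,k\rangle:\|h\|,\|k\|\le1\}.$$
In the scalar case this is the $\ell_\infty\to\ell_1$ norm.

Let $n:=\sum_i(m_i+n_i)$. For $h\in E$, let $\hat h$ be the symmetric $n\times n$ block-diagonal matrix with blocks $\begin{bmatrix}0&h_i\\h_i^\top&0\end{bmatrix}$. Then $\|\hat h\|_{\rm op}=\|h\|$. A matrix $W\succeq0$ defines a Euclidean metric
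$$\|h\|_W^2:=\operatorname{tr}(W\hat h^2)\le \operatorname{tr}(W)\,\|h\|^2. \tag{1}$$
In the scalar case $\hat h^2$ is diagonal, and a metric amounts to one step-size per coordinate. The letters $C$ and $c$ denote positive absolute constants.

**Smooth monotone games.** The joint strategy $\omega$ lies in a known compact convex set $\mathcal Z\subset E$ of diameter at most $D$. The vector field $v(\omega)$ stacks the gradients of the players' losses with respect to their own parameters. We assume that $v$ is continuously differentiable near $\mathcal Z$ and that, for some $\nu\in(0,1]$ and all $\omega,\omega'\in\mathcal Z$,
$$\langle v(\omega)-v(\omega'),\omega-\omega'\rangle\ge0,\qquad \|\nabla v(\omega)\|\le L,\qquad \|\nabla v(\omega)-\nabla v(\omega')\|\le H\|\omega-\omega'\|^\nu. \tag{2}$$
Convex–concave zero-sum games are monotone. Bilinear and quadratic games have $H=0$. We call the game *cooperative* if $v=\nabla\mathcal L$ for a common convex loss $\mathcal L$.

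Accuracy is measured by
$$\operatorname{Gap}(\omega):=\max_{u\in\mathcal Z}\langle v(\omega),\omega-u\rangle .$$
When $\mathcal Z$ is the product of the strategy sets, this bounds the sum of the players' gains from unilateral deviations. In a zero-sum game it therefore bounds the duality gap. A *query* is one evaluation of $v$. Our methods never evaluate the Jacobian.

## 3 TUNING THE STEP-SIZE

For a single Jacobian, a good metric always exists. This is a form of the noncommutative Grothendieck inequality.

**Proposition 1.** *For every linear map $M:E\to E$ there is $Q\succeq0$ with $\operatorname{tr}Q\le4\|M\|$ such that*
$$|\langle Mh,k\rangle|\le\|h\|_Q^2+\|k\|_Q^2\qquad\text{for all }h,k\in E.$$

No such metric exists for all the Jacobians of a game at once. Take $\mathcal L(\omega)=\log\sum_id^{\,\omega_i}$ on $[-1,1]^d$, with $d\ge2$. It has $L\le\log^2d$ and $H=O(\log^3d)$ for $\nu=1$. At the $i$-th basis vector, the $i$-th diagonal entry of its Hessian is at least $\frac29\log^2d$. A diagonal matrix dominating all its Hessians thus has trace $\Omega(dL)$. The metric must depend on the trajectory.

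All our methods take two proximal steps from a center $u_t$, with vectors $\tilde g_t$ and $g_t$ specified later:
$$w_t=\arg\min_{u\in\mathcal Z}\ \langle\tilde g_t,u\rangle+\|u-u_t\|_{W_t}^2,\qquad u_{t+1}=\arg\min_{u\in\mathcal Z}\ \langle g_t,u\rangle+\|u-u_t\|_{W_t}^2. \tag{3}$$
We write $h_t:=w_t-u_t$ and $k_t:=w_t-u_{t+1}$. Each method also reports a number $e_t$, the error that the metric should have absorbed in round $t$.

**The step-size rule.** Fix $\lambda>0$ and a horizon $T$. Let $\Sigma_1=0$ and $P_t:=\frac\lambda n\exp(\Sigma_t)$. Round $t$ *fails* if $e_t>\|h_t\|_{P_t}^2+\|k_t\|_{P_t}^2$. We update
$$\Sigma_{t+1}=\Sigma_t+\frac{\hat h_t^2+\hat k_t^2}{2D^2}\ \text{ if round $t$ fails},\qquad \Sigma_{t+1}=\Sigma_t\ \text{ otherwise}. \tag{4}$$

In the scalar case we set $W_t:=P_t$ and $\Lambda:=1$. After a failure, the step-size of each coordinate shrinks exponentially in its squared movement. On a box, a round then takes $O(d)$ arithmetic operations.

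For matrices, $P_t$ need not increase in the semidefinite order, so we use an increasing majorant. Let $s^-$ be the integer $s$ minus the largest power of two dividing it, and let $P_0:=0$. We set
$$\Lambda:=(1+\lfloor\log_2T\rfloor)^2,\qquad W_t:=\sqrt\Lambda\,\sum_{s=1}^t\big(P_s^{1/2}-P_{s^-}^{1/2}\big)^2. \tag{5}$$

The price of the rule is the size of the final metric plus the errors left unabsorbed:
$$\mathcal E_T:=D^2\operatorname{tr}W_T+\sum_{t=1}^T\Big(e_t-\|h_t\|_{W_t}^2-\|k_t\|_{W_t}^2\Big).$$

**Theorem 1.** *Suppose that some $Q\succeq0$ with $\operatorname{tr}Q\le V$ satisfies $e_t\le\|h_t\|_Q^2+\|k_t\|_Q^2$ for all $t\le T$. Then*
$$\mathcal E_T\le2\Lambda D^2\Big(\lambda+4V\log\big(n(1+4V/\lambda)\big)\Big).$$

The matrix $Q$ may be chosen after the run. The rule thus competes with the best metric in hindsight for the trajectory that it produced. It remains to produce a trajectory for which this metric is small.

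## 4 MOMENTUM

Given weights $0=S_0<S_1<S_2<\dots$, let $\alpha_t:=S_t-S_{t-1}$ and $\gamma_t:=\alpha_t/S_t$. Starting from $\omega_0=u_1\in\mathcal Z$, we query $v$ only at the averaged points
$$\tilde\omega_t=(1-\gamma_t)\,\omega_{t-1}+\gamma_tu_t,\qquad \omega_t=(1-\gamma_t)\,\omega_{t-1}+\gamma_tw_t. \tag{6}$$
Let $J_t$ be the mean of $\nabla v$ on the segment $[\tilde\omega_t,\omega_t]$, so that
$$v(\omega_t)-v(\tilde\omega_t)=\gamma_tJ_th_t. \tag{7}$$
The points $u_t$ and $w_t$ may cross the whole domain in one round, but the query points move by $O(\gamma_tD)$. Hence the $J_t$ vary slowly. Define
$$K:=L+HD^\nu T^{1-\nu}.$$

**Proposition 2.** *If $\gamma_t\le3/t$ for all $t$, there is $Q\succeq0$ with $\operatorname{tr}Q\le24TK$ such that*
$$t\,|\langle J_th,k\rangle|\le\|h\|_Q^2+\|k\|_Q^2\qquad\text{for all }t\le T\text{ and }h,k\in E.$$

### 4.1 Negative momentum for monotone games

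We run (3)–(6) with $S_t=t^2$ and
$$\tilde g_t=S_tv(\tilde\omega_t)-S_{t-1}v(\omega_{t-1}),\qquad g_t=S_tv(\omega_t)-S_{t-1}v(\omega_{t-1}),\qquad e_t=\langle g_t-\tilde g_t,k_t\rangle. \tag{8}$$

To interpret these updates, drop the constraints and freeze the metric at $\|\cdot\|_2^2/(2\eta)$. They become
$$\omega_t=\omega_{t-1}-\eta\alpha_tv(\tilde\omega_t)-\gamma_t\sum_{s<t}(\omega_s-\omega_{s-1}).$$
This is an extragradient step with a negative momentum on the sum of all past displacements. It is also known as anchoring (Yoon and Ryu, 2021; Lee and Kim, 2021).

**Theorem 2.** *Under (2), for any $0<\lambda\le TK$, the method (8) makes $2T$ queries, all in $\mathcal Z$, and its last iterate satisfies*
$$\operatorname{Gap}(\omega_T)\le C\Lambda\log\Big(\frac{2nTK}\lambda\Big)\left(\frac{LD^2}T+\frac{HD^{2+\nu}}{T^\nu}\right).$$

The method does not use $L$, $H$ or $\nu$, and underestimating $\lambda$ costs only a logarithm. On the cube, with a Lipschitz Jacobian and $\lambda=TK$, the bound reads
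$$\operatorname{Gap}(\omega_T)=O\big((L+H)\log(2d)/T\big).$$

### 4.2 Positive momentum for cooperative games

When $v=\nabla\mathcal L$, we run (3)–(6) with $S_t=t^3$ and
$$\tilde g_t=g_t=\alpha_tv(\tilde\omega_t),\qquad e_t=S_t\langle v(\omega_t)-v(\tilde\omega_t),\omega_t-\tilde\omega_t\rangle. \tag{9}$$
Here $u_{t+1}=w_t$. This is Nesterov's method in the form given by Tseng (2008), with our step-size rule.

**Theorem 3.** *Under (2) with $v=\nabla\mathcal L$, for any $0<\lambda\le TK$, the method (9) makes $2T$ queries and satisfies*
$$\mathcal L(\omega_T)-\min_{\mathcal Z}\mathcal L\le C\Lambda\log\Big(\frac{2nTK}\lambda\Big)\left(\frac{LD^2}{T^2}+\frac{HD^{2+\nu}}{T^{1+\nu}}\right).$$

The $\tilde\Omega(1/T)$ barrier for minimization in the max norm thus disappears under any Hölder continuity of the Hessian.

## 5 BILINEAR GAMES AGAINST A MIXED STRATEGY

Let $\Delta_m$ be the set of real $m\times m$ positive semidefinite matrices of trace one. We consider
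$$\min_{\theta\in\mathcal Z}\max_{\varphi\in\Delta_m}\ \mathcal L(\theta,\varphi):=\langle\varphi,A\theta-b\rangle+\langle b',\theta\rangle, \tag{10}$$
where $A$ maps $E$ linearly to symmetric matrices and $\|A\theta\|_{\rm op}\le L\|\theta\|$. In the scalar case with $A\theta$ and $b$ diagonal, this is a box–simplex game, and all iterates below stay diagonal. In general, (10) includes minimizing $\|A\theta-b\|_{\rm op}$ over a spectral ball.

The best metric for $\theta$ now depends on the opponent's strategy. We limit the opponent's movement by pulling it toward its past averages at every dyadic time scale. This device is adapted from the prox multi-point method of Karmarkar et al. (2026).

Let $\operatorname{KL}(\varphi\|\psi):=\operatorname{tr}\varphi(\log\varphi-\log\psi)$. Let $T=2^\tau$ and $\varphi_0^+=I/m$. For $0\le j\le\tau$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^j$. Let $\psi_t^j$ be the mean of $\varphi_s^+$ over the block preceding the one that contains $t$. In the first block, let $\psi_t^j=I/m$. Define
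$$R_t(\varphi):=\beta\sum_{j=0}^\tau2^{-j}\operatorname{KL}(\varphi\|\psi_t^j).$$
The maximizing player computes
$$\varphi_t=\arg\min_{\Delta_m}\ \langle b-Au_t,\cdot\rangle+R_t,\qquad \varphi_t^+=\arg\min_{\Delta_m}\ \langle b-Aw_t,\cdot\rangle+R_t.$$
The minimizing player uses (3)–(5) with $\tilde g_t=A^*\varphi_{t-1}^++b'$ and $g_t=A^*\varphi_t+b'$. It reports
$$e_t=\langle\varphi_t-\varphi_{t-1}^+,Ak_t\rangle-\langle\varphi_t-\varphi_t^+,Ah_t\rangle-\frac\beta2\mu_t,\qquad \mu_t:=\frac{R_t(\varphi_t)}\beta+\operatorname{KL}(\varphi_t^+\|\varphi_t). \tag{11}$$

**Theorem 4.** *Let $\Gamma:=\big(1536\,\Lambda(\tau+3)\log(193nT)\big)^{1/2}$, $\beta=\Gamma LD$ and $\lambda=L/D$. The averages $\bar\theta$ of the $w_t$ and $\bar\varphi$ of the $\varphi_t$ satisfy*
$$\max_{\varphi\in\Delta_m}\mathcal L(\bar\theta,\varphi)-\min_{\theta\in\mathcal Z}\mathcal L(\theta,\bar\varphi)\le\Gamma(\tau+1)(1+\log m)\,\frac{LD}T.$$

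Accuracy $\varepsilon$ therefore takes $\tilde O(LD/\varepsilon)$ applications of $A$ and $A^*$, and no other access to $A$.

## 6 LOWER BOUNDS AND DISCUSSION

**Theorem 5.** *Let $T\ge1$, $N=T+1$ and $\mathcal Z=[-1,1]^d$ with $d\ge N(N+1)$. Fix $L,H>0$ and $\nu\in(0,1]$. For every deterministic method that makes $T$ queries and returns a feasible point $\omega$, each of the following exists.*

*(a) A bilinear zero-sum game satisfying (2) with $\operatorname{Gap}(\omega)\ge L/(2N)$.*

*(b) A monotone game satisfying (2) with*
$$\operatorname{Gap}(\omega)\ge c\,\min\left\{\frac L{\log^2N},\ \frac H{N^\nu\log^5N}\right\}.$$

*(c) A convex quadratic satisfying (2) with $\mathcal L(\omega)-\min_{\mathcal Z}\mathcal L\ge L/(8N^2)$.*

*(d) For $m\ge N(N+1)$, a box–simplex game (10) on which the returned pair has duality gap at least $L/(2N)$.*

The bounds carry over to the spectral ball of $d\times d$ matrices, by letting the game read only the diagonal. A gap of $LD^2$ is reached with one query, by minimizing $\langle v(\omega_0),\cdot\rangle$ over $\mathcal Z$. Theorems 2 and 5 thus show that, in high dimension, the optimal deterministic rate for monotone games is
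$$\tilde\Theta\Big(\frac LT+\min\Big\{L,\frac H{T^\nu}\Big\}\Big).$$

In these norms, the conditioning of a game therefore has two parts. The first is the size of the Jacobian, for which bilinear games are the hardest. The second is its variation, which no analysis at a single equilibrium can see. In the Euclidean norm the second part is absent.

Our results have three limitations. The game in (b) is general-sum with many players, and we do not claim that the $H$ term is needed for zero-sum games. We assume exact gradients. For matrix blocks, (3) is a convex quadratic program over $\mathcal Z$, which needs no queries but has no closed form in general.

## 7 RELATED WORK

**Optimization.** Step-sizes driven by the movement of the iterates are due to Bach and Levy (2019). The rule closest to (4) is the coordinatewise multiplicative rule of Ene et al. (2021). They obtain the rates $1/T$ for monotone operators and $1/T^2$ for minimization, in terms of the trace of one diagonal matrix that bounds the smoothness everywhere. Xie et al. (2025) also obtain acceleration under a global matrix bound. As §3 shows, that trace can be of order $dL$, while our bounds depend only on $L$ and $H$.

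The proof of Theorem 1 is an online covering argument (Buchbinder and Naor, 2009) with matrix exponential weights (Arora and Kale, 2007). The majorant (5) follows the dyadic argument of Rademacher and Menshov. Doikov and Nesterov (2020) use slowly moving query points to obtain the rate $1/T^2$ on any bounded domain, with a Hessian oracle. Theorem 3 needs only gradients.

**Games.** Sherman's area convexity was extended to box–spectraplex games by Jambulapati and Tian (2023). Both works use an explicit description of the coupling. In the matrix–vector model, Karmarkar et al. (2026) settled the deterministic complexity of a simplex playing against a simplex or a Euclidean ball. They update a low-rank model of the matrix whenever a smoothness test fails. We borrow this test-and-update principle and their multi-scale centers. We learn a metric instead of a model, and we treat boxes, spectral balls and nonlinear games. Loginov et al. (2026) study monotone operators on $\ell_1$ balls under Euclidean smoothness.

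The resisting oracle in Theorem 5 goes back to Nemirovski and Yudin (1983), and the linear chains in (a), (c) and (d) are standard. Part (b) needs the nonlinear chain of Lemma 4.

## 8 CONCLUSION

We showed that the lack of a good regularizer in the max and spectral norms does not make smooth games hard. Momentum slows the trajectory, Grothendieck's inequality provides a metric for it, and a multiplicative rule learns that metric. This gives optimal query complexity, up to logarithms, for monotone games and box–simplex games. It also gives acceleration for cooperative games. Stochastic gradients and cheaper steps for matrix blocks are natural next questions.

## A LEMMAS AND DEFINITIONS

The first lemma is the noncommutative Grothendieck inequality of Pisier and Haagerup.

**Lemma 1** (Haagerup, 1985). *Let $B$ be a complex bilinear form on $\mathbb C^{n\times n}$ with $|B(X,Y)|\le\kappa\|X\|_{\rm op}\|Y\|_{\rm op}$. There are Hermitian positive semidefinite matrices $\rho_1,\rho_2,\sigma_1,\sigma_2$ of trace one such that, for all $X,Y$,*
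$$|B(X,Y)|\le\kappa\big(\operatorname{tr}\rho_1X^*X+\operatorname{tr}\rho_2XX^*\big)^{1/2}\big(\operatorname{tr}\sigma_1Y^*Y+\operatorname{tr}\sigma_2YY^*\big)^{1/2}.$$

The second lemma collects standard matrix inequalities.

**Lemma 2.** *For symmetric matrices, the following hold.*

*(i) $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, and $X\preceq Y$ implies $\operatorname{tr}e^X\le\operatorname{tr}e^Y$.*

*(ii) $(X_1+\dots+X_p)^2\preceq p\,(X_1^2+\dots+X_p^2)$.*

*(iii) On $\Delta_m$, $\operatorname{KL}(\varphi\|\psi)$ is convex in $\psi$ and is at least $\|\varphi^{1/2}-\psi^{1/2}\|_F^2$.*

*Proof.* Part (i) is the Golden–Thompson inequality together with the monotonicity of eigenvalues. Part (ii) is the Cauchy–Schwarz inequality for $|\sum_iX_iz|^2$.

In (iii), convexity follows from the operator concavity of the logarithm. Let $(p_i,y_i)$ and $(q_j,z_j)$ be the eigenpairs of $\varphi$ and $\psi$. Then $P_{ij}=p_i\langle y_i,z_j\rangle^2$ and $P'_{ij}=q_j\langle y_i,z_j\rangle^2$ are probability vectors. The claimed inequality is the classical one, $\sum P\log(P/P')\ge\sum(\sqrt P-\sqrt{P'})^2$. ∎

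The third lemma is the Mirror-Prox inequality.

**Lemma 3.** *Let $R$ be convex with Bregman divergence $B_R$. Let $w$ and $w^+$ minimize $\langle\tilde g,\cdot\rangle+R$ and $\langle g,\cdot\rangle+R$ over a convex set, with $R$ differentiable at both points. For every $u$ in that set,*
$$\langle g,w-u\rangle\le R(u)-B_R(u,w^+)-R(w)-B_R(w^+,w)+\langle g-\tilde g,w-w^+\rangle. \tag{12}$$
*Consequently, the steps (3) with the metrics of §3 satisfy, for every $u\in\mathcal Z$,*
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\mathcal E_T+\sum_{t=1}^T\big(\langle g_t-\tilde g_t,k_t\rangle-e_t\big). \tag{13}$$

*Proof.* The optimality conditions give
$$\langle g,w^+-u\rangle\le R(u)-R(w^+)-B_R(u,w^+),\qquad \langle\tilde g,w-w^+\rangle\le R(w^+)-R(w)-B_R(w^+,w).$$
Adding them proves (12). For $R=\|\cdot-u_t\|_{W_t}^2$, its right side is
$$\|u-u_t\|_{W_t}^2-\|u-u_{t+1}\|_{W_t}^2-\|h_t\|_{W_t}^2-\|k_t\|_{W_t}^2+\langle g_t-\tilde g_t,k_t\rangle.$$
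Both definitions of $W_t$ are nondecreasing in the semidefinite order. Set $W_0=0$. By (1), the first two terms sum to at most $\sum_t\|u-u_t\|_{W_t-W_{t-1}}^2\le D^2\operatorname{tr}W_T$. ∎

The last lemma constructs the hard nonlinear game. Call $G:\mathbb R^N\to\mathbb R^N$ a *chain* if, for every $k\ge1$, the condition $x_j=0$ for all $j\ge k$ implies $G_j(x)=0$ for all $j>k$.

**Lemma 4.** *Let $N\ge2$ and $r=\max\{9,2\log N\}$. There is a monotone $C^2$ chain $G$ with the following properties on $[-1,1]^N$:*

- *$\|\nabla G(x)\|\le Cr^2$;*
- *$\|\nabla G(x)-\nabla G(x')\|\le Cr^5N\|x-x'\|_\infty$;*
- *$\operatorname{Gap}(x)\ge1/64$ whenever $x_N=0$.*

*Proof.* The operator passes a state $a_j$ along the coordinates. This state is a running minimum of $x$, smoothed at a scale proportional to its own size. Only polylogarithmically many coordinates can then interact with it at once.

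*Construction.* Let $\eta=1/(4N)$. Let $\xi,\zeta$ be independent with density $\rho(s)=c_r(e^{-|s|}-e^{-r})_+$, where the normalizing constant satisfies $c_r\le1$. Put $\chi=1+\xi/(4r)\in[\frac34,\frac54]$ and
$$X(a,b)=\chi a-b+\frac{\eta\zeta}{4r},\qquad \Psi(a,b)=\tfrac12\mathbb E[X_+^2],\qquad p(a,b)=\mathbb P(X>0).$$
The function $\Psi$ is convex, with partial derivatives
$$\Psi_a=\mathbb E[\chi X_+],\quad \Psi_b=-\mathbb E[X_+],\quad \Psi_{aa}=\mathbb E[\chi^2\mathbf 1_{X>0}],\quad \Psi_{ab}=-\mathbb E[\chi\mathbf 1_{X>0}],\quad \Psi_{bb}=p.$$
In particular $\Psi_a\ge0$, $\Psi_{aa}\le\frac{17}{16}$ and $|\Psi_{ab}|\le\min\{1,\frac43\Psi_{aa},\frac54p\}$. Define
$$a_1=\tfrac12,\qquad a_{j+1}=a_j-\Psi_a(a_j,x_j)-\eta,\qquad G_j(x)=\Psi_b(a_j,x_j).$$

*Monotonicity.* Let dots denote derivatives in a direction $\dot x$. Put $z_j=\dot a_j-\dot a_{j+1}=\Psi_{aa}\dot a_j+\Psi_{ab}\dot x_j$. The Hessian form of $\Psi$ at $(\dot a_j,\dot x_j)$ equals $\dot a_jz_j+\dot x_j\dot G_j$. By Cauchy–Schwarz for this semidefinite form and $\Psi_{aa}\le2$, it is at least $z_j^2/2$. Hence
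$$\dot x_j\dot G_j\ge\tfrac12z_j^2-\dot a_jz_j=\tfrac12(\dot a_{j+1}^2-\dot a_j^2).$$
Since $\dot a_1=0$, summing gives $\langle\dot G,\dot x\rangle\ge0$.

*Chain property.* Suppose $x_j=0$ for $j\ge k$. If $a_k>0$, then $\Psi_a(a_k,0)\ge\mathbb E[\chi X]=a_k\mathbb E\chi^2\ge a_k$. So $a_{k+1}\le-\eta$, and this also holds if $a_k\le0$. For $j>k$ we then have $a_j\le-\eta$, so $X\le-\frac34\eta+\frac14\eta<0$ and $G_j=0$.

*Gap.* Let $y=(1,\dots,1,\frac18)$. At the point $y$, induction gives $a_j=\frac12-(j-1)\eta\ge\frac14$ for all $j\le N$, and $X<0$ for $j<N$. So $G_j(y)=0$ for $j<N$, and $-G_N(y)\ge\mathbb EX\ge\frac18$. If $x_N=0$, monotonicity gives
$$\langle G(x),x-y\rangle\ge\langle G(y),x-y\rangle\ge\tfrac1{64}.$$

*Few coordinates are active.* Let $F(s)=\mathbb P(\xi>s)$. For $s\in[0,r]$ we have $\rho(s)-F(s)=c_r(r-s)e^{-r}$. For $s<0$ we have $\rho\le1\le2F$. Thus $\rho\le2F+re^{-r}\mathbf 1_{[0,r]}$. Integrating this and using $r^2e^{-r}\le1/N$, we get
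$$\rho(s)\le2F(s)+\tfrac1N,\qquad F(s)\le2\,\mathbb E(\xi-s)_++\tfrac1N. \tag{14}$$

Write $X=a-b+(a\xi+\eta\zeta)/(4r)$. Condition on the variable whose coefficient is smaller in absolute value. By the symmetry of $\rho$ and the second bound in (14),
$$p\le\frac{8r\,\mathbb E[X_+]}{\max\{|a|,\eta\}}+\frac1N\le\frac{11r\,\Psi_a}{\max\{|a|,\eta\}}+\frac1N. \tag{15}$$

Let $x\in[-1,1]^N$ and $p_j=p(a_j,x_j)$. The sequence $a_j$ decreases from $\frac12$, and $p_j=0$ once $a_j\le-2$. Cover $[-2,\frac12]$ by $[-\eta,\eta]$ and $O(r)$ intervals of the form $\pm[2^i\eta,2^{i+1}\eta]$. Each such interval $I$ has length $|I|\le2\max\{|a|,\eta\}$ for all $a\in I$.

Consider the indices $j$ with $a_j\in I$, and omit the last one. Their values $\Psi_a(a_j,x_j)$ sum to at most $|I|$, so the first term of (15) contributes at most $22r$. The omitted index contributes at most $1$. Therefore
$$\sum_jp_j\le Cr^2. \tag{16}$$

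*First derivatives.* With $\mathbf e_j$ the $j$-th basis vector,
$$\nabla a_{j+1}=(1-\Psi_{aa})\nabla a_j-\Psi_{ab}\mathbf e_j,\qquad \nabla G_j=\Psi_{ab}\nabla a_j+p_j\mathbf e_j.$$
We claim that $\|\nabla a_j\|_1\le2$, by induction. If $\Psi_{aa}\le1$, the next norm is at most $2(1-\Psi_{aa})+\frac43\Psi_{aa}\le2$. Otherwise it is at most $\frac2{16}+1$. Hence $\|\nabla G_j\|_1\le4p_j$, and (16) gives $\|\nabla G\|\le Cr^2$.

*Second derivatives.* We have $\mathbb P(X>0\mid\xi)=F\big(4r(b-\chi a)/\eta\big)$, and $F$ is $C^1$. So $\Psi$ is $C^3$. By the first bound in (14), its third partial derivatives at $(a_j,x_j)$ are at most $C\kappa_j$ in absolute value, where $\kappa_j=rN(p_j+1/N)$. By (16), $\sum_j\kappa_j\le Cr^3N$.

Measure Hessians as bilinear forms on $\ell_\infty$. Differentiating the two recursions gives
$$\|\nabla^2a_{j+1}\|\le\|\nabla^2a_j\|+C\kappa_j,\qquad \|\nabla^2G_j\|\le\tfrac54p_j\|\nabla^2a_j\|+C\kappa_j.$$
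Thus $\|\nabla^2a_j\|\le Cr^3N$ and $\sum_j\|\nabla^2G_j\|\le Cr^5N$. This sum bounds the Lipschitz constant of $\nabla G$. ∎

## B PROOFS OF THE THEOREMS AND PROPOSITIONS

### B.1 Proof of Prop. 1

Let $\pi:\mathbb R^{n\times n}\to E$ extract the submatrices at the positions that the $h_i$ occupy in $\hat h$. Then $\pi(\hat h)=h$ and $\|\pi(X)\|\le\|X\|_{\rm op}$. Extend the form $B(X,Y)=\langle M\pi(X),\pi(Y)\rangle$ complex bilinearly.

The entrywise real and imaginary parts of $X$ have norm at most $\|X\|_{\rm op}$. Hence $\operatorname{Re}B(X,Y)\le2\|M\|\|X\|_{\rm op}\|Y\|_{\rm op}$. Multiplying $X$ by a phase gives the same bound on $|B(X,Y)|$.

Apply Lemma 1 with $\kappa=2\|M\|$ to the real symmetric matrices $\hat h$ and $\hat k$, and use $2\sqrt{xy}\le x+y$. The claim follows with $Q=\|M\|\operatorname{Re}(\rho_1+\rho_2+\sigma_1+\sigma_2)$. ∎

### B.2 Proof of Thm. 1

*The trace of $P_t$.* Let $\mathcal F$ be the set of failed rounds. Put
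$$Z_t=\frac{\hat h_t^2+\hat k_t^2}{2D^2},\qquad x=\frac1{2D^2}\sum_{t\in\mathcal F}e_t.$$
We have $0\preceq Z_t\preceq I$, so $e^{Z_t}\preceq I+2Z_t$. For $t\in\mathcal F$, Lemma 2(i) and the definition of failure give
$$\operatorname{tr}P_{t+1}\le\operatorname{tr}P_t+2\operatorname{tr}(P_tZ_t)\le\operatorname{tr}P_t+e_t/D^2.$$
Hence $\operatorname{tr}P_t\le\lambda+2x$ for all $t\le T+1$. On the other hand, the hypothesis on $Q$ gives
$$x\le\operatorname{tr}(Q\Sigma_{T+1})\le V\log\operatorname{tr}e^{\Sigma_{T+1}}\le V\log\big(n(1+2x/\lambda)\big).$$
If $V=0$, then $x=0$. Otherwise $1+2x/\lambda\le(1+4V/\lambda)(1+x/(2V))$, and $V\log(1+x/(2V))\le x/2$. In both cases,
$$x\le2V\log\big(n(1+4V/\lambda)\big). \tag{17}$$

*The majorant.* We claim that $W_t\succeq P_t$ and $\operatorname{tr}W_T\le\Lambda\operatorname{tr}P_T$. This is trivial in the scalar case.

In general, $P_t^{1/2}$ is the sum of the differences $P_s^{1/2}-P_{s^-}^{1/2}$ over the positive terms of the sequence $s=t,t^-,(t^-)^-,\dots$. There are at most $\sqrt\Lambda$ such terms, so Lemma 2(ii) gives $P_t\preceq W_t$.

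For $1\le s\le t$ we have $\Sigma_s\preceq\Sigma_t$, and Lemma 2(i) gives
$$\operatorname{tr}\big(P_t^{1/2}P_s^{1/2}\big)\ge\tfrac\lambda n\operatorname{tr}e^{(\Sigma_t+\Sigma_s)/2}\ge\operatorname{tr}P_s.$$
Therefore
$$\|P_t^{1/2}-P_s^{1/2}\|_F^2\le\operatorname{tr}P_t-\operatorname{tr}P_s,$$
and this also holds for $s=0$. The intervals $(s^-,s]$ of any given length are disjoint, and $\sqrt\Lambda$ lengths occur. Summing proves $\operatorname{tr}W_T\le\Lambda\operatorname{tr}P_T$.

*Conclusion.* Since $W_t\succeq P_t$, a round that does not fail contributes at most $0$ to the sum in $\mathcal E_T$. The failed rounds contribute at most $2D^2x$. So
$$\mathcal E_T\le\Lambda D^2(\lambda+2x)+2D^2x\le2\Lambda D^2(\lambda+2x),$$
and (17) finishes the proof. ∎

### B.3 Proof of Prop. 2

Let $t\ge2$. By (6), the segments defining $J_t$ and $J_{t-1}$ both lie within distance $3D/(t-1)$ of $\omega_{t-1}$. Hence $\|J_t-J_{t-1}\|\le2H\big(3D/(t-1)\big)^\nu$.

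Let $M_1=J_1$ and $M_t=tJ_t-(t-1)J_{t-1}=J_t+(t-1)(J_t-J_{t-1})$. For all $t\le T$,
$$\|M_t\|\le L+6HD^\nu T^{1-\nu}\le6K.$$
Let $Q_t$ be the matrix that Proposition 1 gives for $M_t$, and set $Q=\sum_{t\le T}Q_t$. Then $\operatorname{tr}Q\le24TK$. The inequality follows from $tJ_t=\sum_{s\le t}M_s$. ∎

### B.4 Proof of Thm. 2

Write $v_t=v(\omega_t)$. We have $g_t=S_tv_t-S_{t-1}v_{t-1}$ and $\alpha_tw_t=S_t\omega_t-S_{t-1}\omega_{t-1}$. Expanding the product gives, for every $u\in\mathcal Z$,
$$\langle g_t,w_t-u\rangle=S_t\langle v_t,\omega_t-u\rangle-S_{t-1}\langle v_{t-1},\omega_{t-1}-u\rangle+\frac{S_tS_{t-1}}{\alpha_t}\langle v_t-v_{t-1},\omega_t-\omega_{t-1}\rangle.$$
The last term is nonnegative by monotonicity. Sum over $t$ and use (13), whose last sum vanishes by (8). We get
$$S_T\operatorname{Gap}(\omega_T)\le\mathcal E_T.$$

Here $\alpha_t\le2t$ and $\gamma_t\le2/t$. By (7) and Proposition 2,
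$$e_t=\alpha_t\langle J_th_t,k_t\rangle\le\|h_t\|_{2Q}^2+\|k_t\|_{2Q}^2.$$
Theorem 1 with $V=48TK$ gives $\mathcal E_T\le C\Lambda D^2TK\log(2nTK/\lambda)$. Divide by $S_T=T^2$. ∎

### B.5 Proof of Thm. 3

Let $\ell_t(u)=\mathcal L(\tilde\omega_t)+\langle v(\tilde\omega_t),u-\tilde\omega_t\rangle$. By convexity, $\ell_t\le\mathcal L$ on $\mathcal Z$, and
$$\mathcal L(\omega_t)\le\mathcal L(\tilde\omega_t)+\langle v(\omega_t),\omega_t-\tilde\omega_t\rangle=\ell_t(\omega_t)+e_t/S_t.$$
Since $\ell_t$ is affine, for every $u\in\mathcal Z$,
$$S_t\mathcal L(\omega_t)\le S_{t-1}\ell_t(\omega_{t-1})+\alpha_t\ell_t(w_t)+e_t\le S_{t-1}\mathcal L(\omega_{t-1})+\alpha_t\mathcal L(u)+\langle g_t,w_t-u\rangle+e_t.$$
Sum over $t$ and use (13) with $g_t=\tilde g_t$. This gives $S_T\big(\mathcal L(\omega_T)-\mathcal L(u)\big)\le\mathcal E_T$.

Here $\gamma_t\le3/t$, so $S_t\gamma_t^2\le9t$. By (7) and Proposition 2,
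$$e_t=S_t\gamma_t^2\langle J_th_t,h_t\rangle\le\|h_t\|_{18Q}^2.$$
Apply Theorem 1 with $V=432TK$ and divide by $S_T=T^3$. ∎

### B.6 Proof of Thm. 4

Let $\mu=\sum_t\mu_t$, and let $\delta$ be the duality gap of $(\bar\theta,\bar\varphi)$.

*Regret.* The Bregman divergence of $R_t$ is $\beta\sum_j2^{-j}\operatorname{KL}$, which is at least $\beta\operatorname{KL}$. By (12), for every $\varphi\in\Delta_m$,
$$\langle b-Aw_t,\varphi_t-\varphi\rangle\le\beta\sum_{j=0}^\tau2^{-j}\big[\operatorname{KL}(\varphi\|\psi_t^j)-\operatorname{KL}(\varphi\|\varphi_t^+)\big]-\beta\mu_t-\langle\varphi_t-\varphi_t^+,Ah_t\rangle.$$

Fix $j$ and sum the weighted bracket over one block of length $2^j$. By convexity (Lemma 2(iii)), the result is at most $\operatorname{KL}(\varphi\|\psi)-\operatorname{KL}(\varphi\|\psi')$. Here $\psi$ is the center used in this block, and $\psi'$ is the mean of $\varphi_t^+$ over it. Since $\psi'$ is the next center, these differences telescope to at most $\operatorname{KL}(\varphi\|I/m)\le\log m$.

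Add (13) for the minimizing player. The two regrets sum to $T\big(\mathcal L(\bar\theta,\varphi)-\mathcal L(\theta,\bar\varphi)\big)$. With (11), we obtain
$$T\delta\le\beta(\tau+1)\log m-\frac\beta2\mu+\mathcal E_T. \tag{18}$$

*One matrix above all the opponent's strategies.* Since $\psi_t^\tau=I/m$,
$$\sqrt{\varphi_t^+}=\Big(\sqrt{\varphi_t^+}-\sqrt{\varphi_t}\Big)+\Big(\sqrt{\varphi_t}-\sqrt{\psi_t^0}\Big)+\sum_{j<\tau}\Big(\sqrt{\psi_t^j}-\sqrt{\psi_t^{j+1}}\Big)+\frac I{\sqrt m}.$$
Dropping the first term gives a similar expression for $\sqrt{\varphi_t}$. The $j$-th difference in the sum is constant on blocks of length $2^j$. By Lemma 2(ii), all the matrices $\varphi_0^+$, $\varphi_t$ and $\varphi_t^+$ are therefore dominated by
$$(\tau+3)\bigg[\frac Im+\sum_t\bigg(\Big(\sqrt{\varphi_t^+}-\sqrt{\varphi_t}\Big)^2+\Big(\sqrt{\varphi_t}-\sqrt{\psi_t^0}\Big)^2+\sum_{j<\tau}2^{-j}\Big(\sqrt{\psi_t^j}-\sqrt{\psi_t^{j+1}}\Big)^2\bigg)\bigg].$$

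By Lemma 2(iii) and the triangle inequality,
$$\Big\|\sqrt{\psi_t^j}-\sqrt{\psi_t^{j+1}}\Big\|_F^2\le2\operatorname{KL}(\varphi_t\|\psi_t^j)+2\operatorname{KL}(\varphi_t\|\psi_t^{j+1}).$$
So this majorant has trace at most $(\tau+3)(1+6\mu)$. The sum of all $2T+1$ strategies is another majorant. Let $Y$ be the one with the smaller trace, so that
$$\operatorname{tr}Y\le\min\{3T,\ (\tau+3)(1+6\mu)\}. \tag{19}$$

*A metric in hindsight.* Let $0\preceq\varphi,\varphi'\preceq Y$ and $U=\sqrt\varphi-\sqrt{\varphi'}$. Then $\varphi-\varphi'=U\sqrt\varphi+\sqrt{\varphi'}\,U$. By Cauchy–Schwarz,
$$|\langle\varphi-\varphi',Ah\rangle|\le2\|U\|_F\sqrt{\operatorname{tr}\big(Y(Ah)^2\big)}\le\frac\beta2\|U\|_F^2+\frac2\beta\operatorname{tr}\big(Y(Ah)^2\big).$$
Since $\psi_t^0=\varphi_{t-1}^+$, we have $\mu_t\ge\operatorname{KL}(\varphi_t\|\varphi_{t-1}^+)+\operatorname{KL}(\varphi_t^+\|\varphi_t)$. Lemma 2(iii) and (11) then give
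$$e_t\le\frac2\beta\Big[\operatorname{tr}\big(Y(Ah_t)^2\big)+\operatorname{tr}\big(Y(Ak_t)^2\big)\Big].$$
The bilinear form $(h,k)\mapsto\operatorname{tr}\big(Y(Ah)(Ak)\big)$ has norm at most $L^2\operatorname{tr}Y$. By Proposition 1, the hypothesis of Theorem 1 holds with $V=16L^2\operatorname{tr}Y/\beta$.

*Conclusion.* By the first bound in (19), $4V/\lambda=64\operatorname{tr}Y/\Gamma\le192T$. Theorem 1 and the second bound in (19) give
$$\mathcal E_T\le2\Lambda LD+\frac{128\Lambda(\tau+3)\log(193nT)}\Gamma(1+6\mu)LD=2\Lambda LD+\frac\beta{12}+\frac\beta2\mu.$$
The terms in $\mu$ cancel in (18). Finally, $\sqrt\Lambda\le\tau+1$ and $\Gamma\ge39\sqrt\Lambda$ imply $2\Lambda+\Gamma/12\le\Gamma(\tau+1)$. ∎

### B.7 Proof of Thm. 5

*Hiding a chain.* Treat the output as the $N$-th query. Reserve $N$ disjoint blocks of $N+1$ coordinates. After seeing query $t$, choose a vector $y_t$ supported on block $t$, with $\|y_t\|_1=1$, that is orthogonal to queries $1,\dots,t$. Let $U$ be the matrix with rows $y_1,\dots,y_N$. Given a chain $G$, set
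$$v(\omega)=U^\top G(U\omega).$$

At query $t$ we have $(U\omega)_j=0$ for all $j\ge t$. The answer thus depends only on $y_1,\dots,y_t$, and the construction is consistent. The output satisfies $(U\omega)_N=0$.

The matrix $U$ maps $[-1,1]^d$ onto $[-1,1]^N$. So $v$ inherits (2) from $G$, and the gap of $v$ at $\omega$ equals the gap of $G$ at $U\omega$. Any such monotone $v$ is the field of a game with scalar actions, in which player $i$ takes as loss an antiderivative of $v_i$ in $\omega_i$.

Below we use the conventions $x_0=1$ and $x_{N+1}=0$.

*(a)* Take the chain $G_j(x)=x_{j+1}-x_{j-1}$. This is a bilinear zero-sum game between the odd and even coordinates, with $\|\nabla G\|\le2N$. If $x_N=0$, then $\langle G(x),x\rangle=-x_1$ and $\sum_jG_j(x)=-1-x_1$. Comparing with the all-ones vector gives a gap of at least $1$. Multiply $G$ by $L/(2N)$.

*(b)* Take the chain of Lemma 4. Since $\min\{1,s\}\le s^\nu$, its Jacobian is $\nu$-Hölder with constant $Cr^5N^\nu$. Multiply $G$ by $c\min\{L/r^2,\ H/(r^5N^\nu)\}$, and note that $r=O(\log N)$.

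*(c)* Take $G=\nabla f$ with $f(x)=\frac12\sum_{j=1}^N(x_j-x_{j-1})^2$. This is a chain with $\|\nabla G\|\le4N$. The minimum of $f$ on the cube is $0$, while $x_N=0$ forces $f(x)\ge1/(2N)$. Multiply $f$ by $L/(4N)$.

*(d)* Reserve blocks on the simplex as well. After query $t$, choose $z_t$ supported on block $t$ and orthogonal to the first $t$ queried strategies $\varphi$. Scale it so that its largest entry and its max norm both equal $1$. With $x=U\theta$, let
$$\mathcal L(\theta,\varphi)=\sum_{j=1}^N\langle z_j,\varphi\rangle(x_{j-1}-x_j).$$
This has the form (10) with $\|A\theta\|_\infty\le2\|\theta\|_\infty$.

At query $t$ we have $x_j=\langle z_j,\varphi\rangle=0$ for $j\ge t$. Both gradients therefore depend only on the vectors with index at most $t$.

At the output $x_N=0$, so some difference $x_{j-1}-x_j$ is at least $1/N$. Hence $\max_\varphi\mathcal L(\theta,\varphi)\ge1/N$. A point $\theta^*$ of the cube with $U\theta^*=(1,\dots,1)$ has $\mathcal L(\theta^*,\cdot)=0$. The duality gap is thus at least $1/N$. Multiply $\mathcal L$ by $L/2$. ∎
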